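# Asset Risk and Soft-max Q-Learning: Monopoly, Competitive, and Loss-free Prices under Slow Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N\ge2$ identical market makers that use myopic, memoryless Q-learning with soft-max exploration in a Glosten–Milgrom market with one trader per day. We let the learning rate vanish while its product $\theta$ with the inverse temperature stays fixed, and we determine long-run outcomes, from any initial Q-values, in three ranges of $\theta$. With a small tick size $\Delta$, joint profit is close to the monopoly profit when $\Delta^2\ll\theta\ll\sqrt\Delta$. Prices are competitive when $\theta\ll\Delta^2$, provided the break-even price lies well inside a tick. They are loss-free when $\theta$ is large given the grid. Asset risk causes the monopoly outcome: with the same expected payoffs and no such risk, prices on these grids are competitive for all small $\theta$. In the monopoly range, a firm loses by switching to any rule that revises its quote on a vanishing fraction of days.

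## 1 Introduction

Can market-making algorithms that have no memory, put no weight on the future, and never observe one another end up maximizing their joint profit? Guarino, Jehiel and Symons-Hicks (2026), henceforth GJS, give reasons to doubt it. In a Glosten and Milgrom (1985) market, they prove that Q-learners who do not experiment retreat to quotes at which they cannot lose money. These generally differ from the monopoly quotes. GJS also show that such a learner loses all its business to a dealer with fixed quotes, and they argue that firms will adopt other designs, which price competitively. Their evidence on learners who keep experimenting comes from simulations.

We show that the answer can be yes, and that asset risk is the reason. We keep their market and their basic updating rule, and we use the soft-max exploration that they simulate in an appendix. There are $N\ge2$ identical algorithmic market makers (AMMs), with learning rate $\lambda$ and inverse temperature $\tau$. Our results concern the limit $\lambda\to0$, with $\theta=\lambda\tau$ and a small tick size $\Delta$ held fixed. They describe long-run averages and hold almost surely from any initial Q-values.

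Our main result is that each AMM earns its share of the monopoly profit, up to an error of order
$$\frac{\Delta^2}{\theta}+\frac{\theta^2}{\Delta}.$$
This holds for any number of AMMs and for both types of noise trader in GJS. In particular, it covers the case in which the monopoly ask is interior and exposes the AMMs to losses.

The same algorithm produces the other two outcomes that GJS discuss. If $\theta$ is large given the grid, prices are loss-free. If $\theta$ is below a small multiple of $\Delta^2$, and the break-even price is at least a fixed fraction of a tick from the grid, prices are within three ticks of the competitive level. On such grids, the transition from competition to monopoly therefore occurs at $\theta$ of order $\Delta^2$. If each sale pays its expected margin instead of its realized margin, prices stay competitive for all $\theta$ below a constant that does not depend on $\Delta$.

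The intuition is a comparison of two waiting times. A soft-max learner experiments less when it earns more, so a common quote that pays each AMM $p$ per day lasts for roughly $e^{\tau p}$ days. The competitive quote is protected in a different way: no AMM gains by leaving it. But it earns only about a tick per trade, so a run of adverse asset values can erase every AMM's estimate of it at once. This takes a time that is exponential in $\Delta^2/\lambda$. The AMMs then search afresh and may meet at the monopoly quote. When $\tau$ is much larger than $\Delta^2/\lambda$, the monopoly spells fill almost all of the calendar.

The main difficulty is to control everything else that the process might do, including price cycles. We do so without classifying these behaviors. We give each AMM a clock that runs at the rate at which it experiments. Measured on the fastest such clock, the Bertrand undercutting argument is valid. The market therefore keeps returning to states from which a monopoly spell can start. These spells slow down every clock, and a slow clock implies a high profit.

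We also revisit the choice of algorithm. In the monopoly range, a firm earns almost nothing if it switches to fixed quotes, or to any rule that revises its quote on a vanishing fraction of days. The soft-max learner thus passes the test that the greedy learner of GJS fails, and it still produces monopoly prices.

Our work is closest to Waltman and Kaymak (2007, 2008) and Dolgopolov (2024). They show that soft-max Q-learners can cooperate in a prisoner's dilemma with deterministic payoffs and a fixed learning rate. The observation that this exploration rule makes profitable outcomes hard to leave is theirs. Xu and Zhao (2026) prove that Nash play is selected in deterministic two-player Bertrand-style games under $\varepsilon$-greedy and similar rules, and they set aside soft-max exploration with more than two actions. Han (2022) proves convergence for soft-max market makers at high temperatures. Banchio and Mantegazza (2022) find cooperative cycles in a deterministic approximation of $\varepsilon$-greedy learning, and Calvano et al. (2020) simulate collusion among patient algorithms with memory.

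On the role of risk, Colliard et al. (2025) attribute simulated markups to noisy feedback and limited experimentation. The tendency of a single learner to abandon risky actions is studied by Sarin and Vahid (1999) and Denrell (2007). In the latter, essentially the same product $\lambda\tau$ governs risk aversion. Our clock is related to the continuous-time embedding of urns in Athreya and Karlin (1968).

Sections 2–4 present the market, its benchmarks, and the algorithm. Section 5 proves the undercutting lemma. Sections 6–8 establish the monopoly, competitive, and loss-free results. Section 9 considers the choice of algorithm, and Section 10 concludes.

## 2 The Model

### 2.1 The Asset and the Traders

Each day, the asset value $V$ is drawn independently. It equals $v_H$ with probability $\delta\in(0,1)$ and $v_L<v_H$ otherwise, and its mean is $\bar v$. One trader arrives. With probability $\mu\in(0,1)$, the trader is informed and buys if $V$ is at least the best ask. Otherwise the trader is a noise trader.

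Let $D(\alpha)$ be the probability that a noise trader arrives and buys at the ask $\alpha$. This event is independent of $V$. As in GJS, either $D$ is a positive constant (the inelastic case), or
$$D(\alpha)=(1-\mu)\frac{(v_H+\xi-\alpha)^+}{v_H-v_L+2\xi}$$
(the elastic case). We assume $\xi>0$.

### 2.2 The Market Makers

There are $N\ge2$ market makers. They simultaneously choose asks from the grid $\alpha_j=\alpha_1+(j-1)\Delta$, $j=1,\dots,J$. We refer to $\alpha_j$ as price $j$. We assume
$$\bar v\le\alpha_1<a^C,\qquad v_H<\alpha_J\le\bar\alpha,$$
where $a^C$ is the competitive ask defined below. We choose units so that $\bar\alpha-v_L\le1$. With bids confined below $\bar v$, the bid side is a separate, mirror-image problem, so we treat only asks.

One of the market makers quoting the best ask is *selected* uniformly at random. If that ask is $\alpha_j$, the selected market maker receives
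$$X_j=(\alpha_j-V)\mathbf 1\{\text{the trader buys}\}\in[-1,1],$$
and the others receive zero. We write $\pi_i$ for the payoff of market maker $i$.

Given its rivals' quotes, let $s_{ij}$ be the probability that $i$ would be selected if it quoted $j$. Thus $s_{ij}=0$ if a rival quotes less, and $s_{ij}\ge1/N$ otherwise. A price is *void* if $X_j\equiv0$.

## 3 Competitive and Monopoly Pricing

Expected joint profit at the best ask $\alpha$ is
$$\Pi(\alpha)=D(\alpha)(\alpha-\bar v)-\mu\delta(v_H-\alpha)^+.$$
We write $\Pi_j=\Pi(\alpha_j)=E[X_j]$. The function $\Pi$ is Lipschitz. It is concave on $[\bar v,v_H]$, negative at $\bar v$, and positive at $v_H$. Its unique zero in this interval is the competitive ask $a^C$. The monopoly profit is $\Pi^M=\max_j\Pi_j$.

The ratio $\Pi(\alpha)/(\alpha-a^C)$ is nonincreasing. Below $v_H$ this follows from concavity. Above $v_H$ it follows because both $D(\alpha)$ and $(\alpha-\bar v)/(\alpha-a^C)$ are nonincreasing. Hence
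$$\Pi_h\le\tfrac32\Pi_{h-1}\qquad\text{if }\alpha_{h-1}\ge a^C+2\Delta.\tag{1}$$
Since $D(v_H)>0$, there is also a $c_0\in(0,1]$ such that
$$|\Pi_j|\ge c_0|\alpha_j-a^C|\quad\text{and}\quad\operatorname{Var}X_j\ge c_0\qquad\text{if }\alpha_j\le v_H.\tag{2}$$

Throughout, $c$, $C$ and $K$, with or without subscripts, are positive constants that depend only on the market parameters, $\bar\alpha$, and $N$. We take $\Delta$ small enough that $a^C+4\Delta<v_H$ and $\Pi^M\ge\Pi(v_H)/2$.

## 4 Algorithmic Market Making

AMM$_i$ holds a Q-value $q_{ij}$ for each price. We call $y_{ij}=\tau q_{ij}$ the *score* of that price. Independently of its rivals, AMM$_i$ quotes $j$ with probability
$$x_{ij}=\frac{e^{y_{ij}}}{Z_i},\qquad Z_i=\sum_l e^{y_{il}}.$$
It then replaces the Q-value of the quoted price by $(1-\lambda)q_{ij}+\lambda\pi_i$ and leaves the others unchanged. With $\theta=\lambda\tau$, the score of the quoted price changes by $\theta(\pi_i-q_{ij})$.

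Let $S$ be the set of states in which every $q_{ij}$ lies in $[-1,1]$, is nonnegative if $\alpha_j\ge v_H$, and is zero if $j$ is void. This set is invariant. On $S$,
$$y_{iJ}\ge0,\qquad 1\le Z_i\le Je^{\tau},\qquad x_{ij}\ge e^{-2\tau}/J.\tag{3}$$

We state our results for all stationary distributions on $S$. They then apply almost surely to long-run averages, from any initial Q-values. To see this, note that the chain stays in a compact box, on which every price is quoted with probability bounded away from zero. Each quote contracts the distance of that Q-value from its permitted range, so the chain approaches $S$. The transition operator preserves continuous functions. By the strong law for bounded martingale differences, every limit point of the empirical distribution of states is therefore stationary. The same law lets us replace realized profits and quote frequencies by their conditional expectations.

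The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$ with $\theta$ and the grid fixed, so that $\tau=\theta/\lambda\to\infty$. They may depend on $\theta$ and the grid, but they are uniform over states and distributions.

Define $g_j(\kappa)=1-E[e^{-\kappa X_j}]$. For $0<\kappa\le1$,
$$\kappa\Pi_j-\kappa^2E[X_j^2]\le g_j(\kappa)\le\kappa\Pi_j.\tag{4}$$
Suppose AMM$_i$ quotes $j$. Given the state and the rivals' quotes, the quantity $e^{-\kappa q_{ij}/\lambda}$ is multiplied in expectation by $e^{\kappa q_{ij}}(1-s_{ij}g_j(\kappa))$. Every stationary distribution therefore satisfies, for all $\kappa>0$,
$$E\Big[x_{ij}\,e^{-\kappa q_{ij}/\lambda}\Big(e^{\kappa q_{ij}}\big(1-s_{ij}g_j(\kappa)\big)-1\Big)\Big]=0.\tag{5}$$

## 5 Undercutting in the Algorithm's Own Time

Think of AMM$_i$ as having a clock that advances by $1/Z_i$ each day. This is the rate at which it tries a price whose score is zero. For a distribution $\rho$ on $S$, let
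$$r_i=E_\rho[1/Z_i],\qquad r=\max_i r_i\ge e^{-\tau}/J.$$
A slow clock implies a high profit.

**Lemma 1.** *Under a stationary distribution, $E[\pi_i]\ge\tau^{-1}\log\big(1/(Jr_i)\big)$.*

*Proof.* The sum $\sum_jq_{ij}$ has zero expected change, so $E[\pi_i]=E[\sum_jx_{ij}q_{ij}]$. Moreover,
$$\tau\sum_jx_{ij}q_{ij}=\log Z_i+\sum_jx_{ij}\log x_{ij}\ge\log Z_i-\log J.$$
Jensen's inequality gives $E[\log Z_i]\ge-\log r_i$. □

We need three definitions. An index $k$ is *admissible* if $\theta\le1/100$, $\alpha_{k-1}\ge a^C+2\Delta$, and
$$100\,\theta\,E[X_j^2]\le\Pi_j\quad\text{for all }j\ge k-1.$$
Given $\theta\le 1/100$, the last inequality is automatic when $X_j\ge0$.

Let $\ell=(\log\tau)^3$. Given $k$, AMM$_i$ is *blank* if $|y_{ij}|\le\ell$ for all $j\ge k$. A blank AMM values all these prices at essentially zero.

Finally, $\rho$ is *nearly stationary* if, starting from $\rho$, the expected one-day change of every bounded function $F$ is at most $e^{-4\tau}\sup|F|$ in absolute value.

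**Lemma 2.** *Let $k$ be admissible. For small $\lambda$, every nearly stationary $\rho$ gives probability at least $r/2$ to the states in which some AMM is blank.*

*Proof.* Label the AMMs so that $r_1=r$, and write $q_j,y_j,s_j$ for the variables of AMM$_1$. Draw the state from $\rho$ and then draw the rivals' quotes. Let $\nu$ be this joint distribution reweighted by the density $1/(rZ_1)$. For a function $F$ of the scores of AMM$_1$, define
$$\mathcal LF=\sum_je^{y_j}\,E\big[F(y')-F(y)\mid\text{state, rivals' quotes, AMM}_1\text{ quotes }j\big],$$
where $y'$ is the updated score vector. The expected change of $F$ under $\rho$ is $rE_\nu[\mathcal LF]$. Hence
$$E_\nu[\mathcal LF]=O(e^{-\tau})\qquad\text{whenever }|F|\le e^{2\tau}.\tag{6}$$
Put $G_j=\Pi_jE_\nu[s_j]$ and $L=(\log\tau)^2$.

*Step 1: Q-values track payoffs.* We claim that, for $j\ge k-1$,
$$E_\nu|q_j|\le1.02\,G_j+O(1/\tau).\tag{7}$$
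This is trivial if $j$ is void. Otherwise, use
$$\mathcal L e^{-\beta y_j}=e^{-(\beta-1)y_j}\Big(e^{\beta\theta q_j}\big(1-s_jg_j(\beta\theta)\big)-1\Big).$$
Take $\beta=2$. By (4) and admissibility, $g_j(2\theta)\ge0$, so the right side is at most $e^{-y_j}(e^{2\lambda y_j}-1)$. This is $O(\lambda)$ when $y_j\ge0$ and at most $-\lambda|y_j|$ when $y_j<0$. By (6), $E_\nu[y_j^-]=O(1)$.

Now take $\beta=1$. By (4) and (6),
$$\theta E_\nu[q_j]\le E_\nu[e^{\theta q_j}-1]\le e^\theta\theta G_j+O(e^{-\tau}).$$
Since $|q_j|=q_j+2q_j^-$, this proves (7).

*Step 2: a price does almost as well as any other when it is in use.* Call $j$ *leading* if $y_j\ge\max_ly_l-4\log\tau$. We claim that, for distinct $h,j\ge k-1$,
$$\Pi_h\,E_\nu[s_h;\ j\text{ is leading}]\le1.1\,G_j+O(L/\tau).\tag{8}$$
We may assume that $h$ is not void. Apply (6) to
$$F=e^{-y_h}\varphi,\qquad\varphi=\exp\big(-(y_h-y_j)^+/L\big).$$

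If $h$ is quoted, $y_h$ changes by $z=\theta(\pi_1-q_h)$. Then $\log F$ changes by at most
$$-z+z^-/L\le(1+1/L)\theta q_h^+-\theta\pi_1+\theta|\pi_1|/L.$$
As $L\to\infty$, the number $1-E[e^{-\theta X_h+\theta|X_h|/L}]$ tends to $g_h(\theta)\ge0.99\,\theta\Pi_h$. For small $\lambda$, price $h$ therefore contributes to $\mathcal LF$ at most
$$\theta\varphi\,\big(1.02\,q_h^+-0.98\,\Pi_hs_h\big).$$

If $j$ is quoted, $y_j$ changes by some $z$ with $|z|\le1$. Then $\varphi$ changes by at most $|z|/L$, and it changes only if $y_j-y_h\le1$. Price $j$ therefore contributes at most $e\theta(s_jE|X_j|+|q_j|)/L$. By (7), this has $\nu$-expectation $O(1/L)\,G_j+O(1/\tau)$.

Finally, $\varphi q_h^+\le q_j^++L/\tau$, because $ue^{-u/L}\le L$ for $u\ge0$. Combining these bounds with (6) and (7) gives
$$0.98\,\Pi_hE_\nu[\varphi s_h]\le\big(1.02^2+o(1)\big)G_j+O(L/\tau).$$
When $j$ is leading, $\varphi\ge e^{-4/\log\tau}\to1$. This proves (8).

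*Step 3: a rival rarely quotes above every leading price.* Let $j^*$ be the highest leading price. We claim that
$$\nu(\text{AMM}_2\text{ quotes above }j^*)=O(\tau^{-2}).\tag{9}$$
It suffices to fix $h$ and bound the probability that $j^*<h$ while AMM$_2$ quotes at least $h$. Let $x$ be the probability that AMM$_1$ quotes at least $h$. If $j^*<h$, then $x\le J\tau^{-4}$. Also $Z_1\ge\tau^4$, because $y_J\ge0$.

AMM$_2$ quotes a price with score below 2 with probability at most $Je^2/Z_2$. Such quotes contribute at most $Je^2\tau^{-4}r_2/r_1=O(\tau^{-4})$.

Let $B$ be the event that AMM$_2$ quotes some $j\ge h$ with $y_{2j}\ge2$. Define
$$W=\Big(\sum_{j\ge h}e^{y_j}\Big)^{-1}=\frac1{xZ_1}\le1,\qquad U=\sum_{j\ge h}\log\max(y_{2j},1)\le J\log\tau.$$
If AMM$_1$ quotes below $h$, then $W$ is unchanged and AMM$_2$ earns nothing at prices $j\ge h$. So $U$ does not rise, and on $B$ it falls by at least $\lambda$. If AMM$_1$ quotes at least $h$, then $WU$ rises by at most $eWJ\log\tau$. Given the state, the expected change of $WU$ is thus at most
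$$\frac{eJ\log\tau}{Z_1}-\lambda W(1-x)\Pr(B\mid\text{state}).$$
When $j^*<h$, we have $W(1-x)\ge\tau^4/(2JZ_1)$. Near stationarity now gives $\nu(j^*<h,\ B)=O(\tau^{-3}\log\tau)$. This proves (9).

*Step 4: undercutting.* Fix a price $h\ge k$ that is not void. If $s_h>0$, every rival quotes at least $h$, so $s_{h-1}=1$. Outside the event in (9), there are then two possibilities. Either $j^*>h$, or $j^*=h$ and AMM$_2$ quotes exactly $h$. In the second case, $s_h\le\frac12s_{h-1}$. By (1) and (8),
$$\begin{aligned}G_h&\le\tfrac12\Pi_hE_\nu[s_{h-1};\ j^*=h]+\sum_{j>h}\Pi_hE_\nu[s_h;\ j^*=j]+O(\tau^{-2})\\&\le0.825\,G_h+1.1\sum_{j>h}G_j+O(L/\tau).\end{aligned}$$
Void prices have $G_h=0$. Downward induction gives $G_h=O(L/\tau)$ for all $h\ge k$, and (7) then gives $E_\nu|y_h|=O(L)$. By Markov's inequality, $\nu(\text{AMM}_1\text{ is blank})\to1$. Since $Z_1\ge1$, the $\rho$-probability of this event is at least $r$ times its $\nu$-probability. □

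Step 4 is the usual Bertrand argument. It says nothing directly about calendar time, because the days that count on the clock may be exponentially rare.

## 6 The Monopoly Pricing Result

Define
$$\epsilon=\frac{\Delta^2}{\theta}+\frac{\theta^2}{\Delta}.$$
Note that $\epsilon\ge\theta+\Delta$, and that $\epsilon$ is small exactly when $\Delta^2\ll\theta\ll\sqrt\Delta$.

**Proposition 1.** *Suppose that $N\ge2$ AMMs use the algorithm of Section 4 with the same parameters. There is a constant $C$, independent of $\theta$ and the grid, such that, as $\lambda\to0$ with $\theta$ and the grid fixed, every stationary distribution satisfies*
$$E[\pi_i]\ge\frac{\Pi^M}{N}-C\epsilon-o(1)\qquad\text{for every }i.$$

Expected joint profit is the expectation of $\Pi$ at the best ask, and it cannot exceed $\Pi^M$. The function $\Pi$ has a unique maximizer on $[\alpha_1,\alpha_J]$. For small $\epsilon$, the best ask is therefore close to the monopoly ask on all but a small fraction of days.

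The proof uses a standard change of measure. If a law $\tilde P$ has relative entropy $H$ with respect to $P$, then
$$\tilde P(E)\ge\tfrac12\quad\Longrightarrow\quad P(E)\ge\tfrac14e^{-2H}.\tag{10}$$
This follows from the data-processing bound $H\ge\tilde P(E)\log(1/P(E))-\log2$. For a process, $H$ is the expected sum of the relative entropies of its individual steps.

We first bound the entropy cost of holding an AMM at a profitable price. Let $w(y)=e^{2\ell-y}$ for $y\ge2\ell$, and $w(y)=1+2\ell-y$ for $y\le2\ell$. Then
$$\log(1+Je^{2\ell-y})\le Jw(y).\tag{11}$$

**Lemma 3.** *Let $\theta\le1/100$ and fix $p>6\theta$. Consider a score that starts in $[-\ell,\tau]$ and is followed for at most $e^{\tau(p-6\theta)}$ days. On "active" days, it is updated with a payoff in $[-1,1]$ whose mean, given the past and given that the day is active, is $p$. On other days, it is unchanged or multiplied by $1-\lambda$, and the expected number of such multiplications is $O(\tau)$. Then the expected sum of $w(y)$ over active days is $O(\ell^2)$.*

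*Proof.* Let $\psi(y)=\int_y^\infty w$. Since $|w'|\le w$, Taylor's theorem gives
$$\psi(y+z)-\psi(y)\le-w(y)(z-z^2)\qquad\text{for }|z|\le\tfrac12.$$
On an active day with $y/\tau\le p-5\theta$, the change $z$ of the score satisfies $E[z-z^2]\ge5\theta^2-4\theta^2$. So $\psi$ falls by at least $\theta^2w(y)$ in expectation.

On the remaining active days, both $w(y)$ and the rise in $\psi$ are at most $e^{2\ell-\tau(p-5\theta)}$. These terms sum to $o(1)$. Each multiplication by $1-\lambda$ raises $\psi$ by at most $2\lambda y^+w(y)=O(\lambda\ell^2)$. Since $\psi$ is nonnegative and starts at $O(\ell^2)$, summing over days proves the claim. □

*Proof of Proposition 1.* By enlarging $C$, we may assume that $\epsilon$ is below any given constant. Let $m$ maximize $\Pi_j$. The only property of $m$ that we use is that $\Pi_m$ is bounded below by a positive constant.

*Step 1: parameters.* Fix a constant $K\ge\max(100,32/\Pi_m)$ and put $\eta=K(\theta+\Delta)$. Let $k$ be the smallest index with $\alpha_{k-1}\ge a^C+\eta/c_0$. For small $\epsilon$, inequality (2) and the Lipschitz property of $\Pi$ show that $k$ is admissible and that
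$$\alpha_k<v_H,\qquad\Pi_k\ge\eta,\qquad\Pi_j\le C_1\eta\ \text{ for all }j\le k,\qquad k<m.$$
At most $C\eta/\Delta$ prices $j\le k$ satisfy $\Pi_j>-2\eta$. Set
$$T=\lceil e^{\eta\tau/4}\rceil,\qquad T^*=\lfloor e^{\tau(\Pi_m/N-6\theta)}\rfloor.$$

*Step 2: a set of starting states.* Let $\rho$ be stationary. Let $A$ be the set of states in which some AMM is blank and $q_{im}\ge-\eta/8$ for all $i$.

Apply (5) with $j=m$ and $\kappa=\Pi_m$. By (4), $g_m(\kappa)\ge0$, so
$$E\big[x_{im}e^{-\kappa q_{im}/\lambda}(e^{\kappa q_{im}}-1)\big]\ge0.$$
The integrand never exceeds 2. When $q_{im}<-\eta/8$, it is at most $-J^{-1}e^{2\tau}(1-e^{-\kappa\eta/8})$, by (3) and because $\kappa\eta/(8\lambda)\ge4\tau$. Hence $\rho(q_{im}<-\eta/8)=O(e^{-2\tau})=o(r)$. By Lemma 2,
$$\rho(A)\ge r/4.\tag{12}$$

*Step 3: a modified process.* Start at any state in $A$, and label a blank AMM as AMM$_1$. We define a law $\tilde P$ in three stages. Outside these stages, it follows the original dynamics.

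*Stage I* lasts $T$ days. We *mark* the prices $j<k$ of AMM$_1$ and the prices $j\le k$ of every other AMM. Three rules apply.

(a) Each AMM draws its quote conditionally on avoiding its marked prices with Q-value below $-\eta/2$. The day is *busy* if some AMM draws a marked price, and *quiet* otherwise.

(b) On a quiet day, the quote of AMM$_1$ is reset to $k$.

(c) Suppose AMM$_i$ is selected at a marked price $j$ with $\Pi_j>-2\eta$ and $q_{ij}\le(C_1+1)\eta$. Then the law of its payoff is reweighted by the density
$$1-\frac{(\Pi_j+2\eta)(X_j-\Pi_j)}{\operatorname{Var}X_j}.$$

By (2), this density is positive for small $\eta$. It gives the payoff a mean of $-2\eta$. Its relative entropy is at most its chi-square divergence, which is $(\Pi_j+2\eta)^2/\operatorname{Var}X_j\le C\eta^2$.

Call AMM$_i$, $i\ne1$, *ready* if $y_{ij}\le1$ for all $j>k$ and $y_{im}\ge-1$.

*Stage II* takes place if all these AMMs are ready at the end of Stage I. Price $k$ of AMM$_1$ is now marked as well. Rules (a) and (c) remain. Rule (b) is replaced by conditioning on no purchase on quiet days. The stage succeeds and ends as soon as every score is at most $2\ell$. It fails if this has not happened after $T$ days.

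*Stage III* takes place if Stage II succeeds. Every AMM quotes $m$ for $T^*$ days.

In Stages I and II, prices above $k$ always pay zero. Their scores therefore only shrink toward zero.

*Step 4: counting busy days.* Consider either Stage I or Stage II, and let $n_0\le T$ be its expected number of busy days. Fix a marked price $j$ of AMM$_i$, write $q=q_{ij}$, and take $b\in\{1,(C_1+1)\eta\}$. Let $n(b)$ be the expected number of days on which AMM$_i$ is selected at $j$ with $q\le b$. We follow the quantity $\min(q,b)$.

When AMM$_i$ is selected at $j$, its expected payoff is at most $q-\eta$. Indeed, either that payoff has mean at most $-2\eta$ while $q\ge-\eta/2$, or else $q>(C_1+1)\eta\ge\Pi_j+\eta$. So $\min(q,b)$ falls by at least $\lambda\eta$ in expectation if $q\le b$. If $q>b$, it cannot rise.

When AMM$_i$ quotes $j$ and is not selected, $\min(q,b)$ rises by at most $\lambda q^-$. This can happen in two ways.

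- Another AMM draws a marked price. The draws are independent, and AMM$_i$ quotes $j$ with probability at most $2e^{\tau q}$. Since $2e^{\tau q}q^-\le1/\tau$, these days contribute at most $\lambda n_0/\tau$ in total.
- In Stage I, AMM$_i$ ties with AMM$_1$ alone at $k$. It is then as likely to be selected as not. Since $q^-\le\eta/2$, these days contribute at most $\lambda\eta\,n(b)/2$.

By rule (a), $\min(q,b)$ falls by at most $b+\eta$ over the stage. Therefore
$$\tfrac12\lambda\eta\,n(b)\le b+\eta+\lambda n_0/\tau.\tag{13}$$
On a busy day, the selected quote is marked with probability at least $1/2$. Summing (13) with $b=1$ over all AMMs and marked prices gives $n_0\le O(\tau)+O(n_0/\tau)$. Hence $n_0=O(\tau)$.

Now take $b=(C_1+1)\eta$ in (13). For each AMM and price, rule (c) applies at most $C/\lambda+O(1)$ times in expectation.

*Step 5: Stage III is reached with probability $1-o(1)$.* Fix $i\neq1$ in Stage I. Call a quote *useful* if it is a price $j>k$ with $y_{ij}>1$, or if it is $m$ with $y_{im}<-1$. Each price has at most
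$$n_1=\lceil\lambda^{-1}\log\tau\rceil$$
useful quotes, because $(1-\lambda)^{n_1}\le1/\tau$.

Until AMM$_i$ is ready, each of its unmarked quotes is useful with probability at least $e^{-\eta\tau/8-1}/J$. The expected number of days before it is ready is therefore at most $n_0+J^2n_1e^{\eta\tau/8+1}=o(T)$. Once ready, it stays ready.

In Stage II, all unmarked scores are at most $\ell$, while some marked score exceeds $2\ell$. Each day is thus quiet with probability at most $Je^{-\ell}$. The expected length of the stage is at most $2n_0=O(\tau)$, and its expected number of quiet days is $o(1)$. Markov's inequality proves the claim. At the start of Stage III, all scores are at most $2\ell$, and $y_{im}\ge-\ell$ for every $i$.

*Step 6: the entropy cost.* Rule (a) costs $O(Te^{-\eta\tau/2})=o(1)$. The conditioning in Stage II costs $o(1)$, because there is no purchase with probability at least $\mu(1-\delta)$.

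Rule (b) costs at most $\log(1+Je^{\ell-y_{1k}})$ on each quiet day. Apply Lemma 3 to $y_{1k}$ with $p=\Pi_k$, calling a day active if AMM$_1$ is selected at $k$. Every quiet day is active, so the other days are busy and number $O(\tau)$ in expectation. By (11), rule (b) costs $O(\ell^2)$.

Stage III costs at most $\sum_i\log(1+Je^{2\ell-y_{im}})$ per day. By (11) and Lemma 3 with $p=\Pi_m/N$, its total cost is also $O(\ell^2)$.

Rule (c) concerns at most $C\eta/\Delta$ prices of each AMM. By Step 4, the total relative entropy satisfies
$$H\le\frac{C\eta^3}{\Delta\lambda}+o(\tau)\le C\epsilon\tau+o(\tau).$$

*Step 7: conclusion.* Let $E$ be the event that at most $3T$ of the first $T^*$ days begin with the state in $A$. Stages I and II take at most $2T$ days. A blank AMM has $w(y_{im})\ge1$, so by Lemma 3 the expected number of Stage III days spent in $A$ is $O(\ell^2)$. Thus $\tilde P(E)\to1$. By (10), from every state in $A$,
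$$P(E)\ge e^{-C\epsilon\tau-o(\tau)}.$$

Now run the original chain from $\rho$. Call a day *good* if its state is in $A$ and the event $E$, counted from that day, occurs. Any $T^*$ consecutive days contain at most $3T$ good days, as one sees by applying the definition to the first good day among them. Taking expectations and using (12),
$$T^*\cdot\frac r4\cdot e^{-C\epsilon\tau-o(\tau)}\le3T.$$
It follows that
$$\frac1\tau\log\frac1r\ge\frac{\Pi_m}{N}-6\theta-\frac\eta4-C\epsilon-o(1).$$
Since $\theta$ and $\eta$ are at most $K\epsilon$, Lemma 1 completes the proof. □

Only one part of this construction has a cost of order $\tau$. It is the bad luck in rule (c), which removes the prices near $a^C$ from consideration. Those prices earn little relative to their risk, so a slight distortion of the payoffs is enough.

## 7 The Competitive Pricing Result

We now show that the term $\Delta^2/\theta$ in Proposition 1 reflects a real transition, and that asset risk is needed. In the market *without asset risk*, a sale at $\alpha_j$ pays $E[\alpha_j-V\mid\text{sale}]$ instead of $\alpha_j-V$. Sales remain random, and every $\Pi_j$ is unchanged. Sections 4 and 5 apply to this market as written.

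**Proposition 2.** *Suppose that $N\ge2$ AMMs use the same parameters and that $\zeta=\min_j|\alpha_j-a^C|>0$. There is a constant $c$, independent of the grid, with the following property. Assume either that (a) $\theta\le c\,\zeta^2$, or that (b) there is no asset risk and $\theta\le c$. Then, as $\lambda\to0$ with $\theta$ and the grid fixed, the best ask lies in $(a^C,a^C+3\Delta)$ with probability $1-o(1)$ under every stationary distribution.*

*Proof.* Let $f$ be the lowest price above $a^C$, and let $k=f+3$. For small $c$, the index $k$ is admissible in both cases. Define
$$b_j=\frac{|\Pi_j|}{N},\qquad b=\min_{j\le f}b_j,\qquad R=\min_{j\le f}\frac{|\Pi_j|}{\max|X_j|}.$$
In case (a), $R\ge c_0\zeta$. In case (b), $R\ge D(v_H)$. We may therefore assume $\theta\le R^2/(4096N^2)$.

Let $T=\lceil e^{7\tau}\rceil$ and $n_1=\lceil\lambda^{-1}\log\tau\rceil$. It suffices to prove the conclusion on day $T$, uniformly over initial states in $S$.

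*Step 1: two concentration bounds.* Call an AMM's price *dormant* if its Q-value is at least $b/8$ below that AMM's largest Q-value. An AMM quotes a dormant price with probability at most $Je^{-b\tau/8}$.

Fix an AMM and a price $j$. On the $u$-th occasion on which it quotes $j$, let $\pi_u$ be its payoff and $s_u$ its selection probability. Let $I_u$ indicate that some rival quotes a dormant price. After $n$ such occasions, its Q-value is $(1-\lambda)^n$ times the initial value plus $\sum_{u\le n}\omega_u\pi_u$, where $\omega_u=\lambda(1-\lambda)^{n-u}$. With probability $1-o(1)$, for all AMMs and all $n\le T$,
$$\Big|\sum_u\omega_u(\pi_u-s_u\Pi_j)\Big|\le\frac{b_j}8\quad\text{for }j\le f,\qquad\quad\sum_u\omega_uI_u\le\frac b8\quad\text{for all }j.\tag{14}$$

Indeed, $\sum_u\omega_u^2\le\lambda$. By Azuma's inequality, the first bound fails for a given $n$ with probability at most $2\exp(-R^2/(512N^2\lambda))\le2e^{-8\tau}$.

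For the second bound, each $I_u$ has conditional mean at most $1/\tau$. So $\tau^{aI_u}$ has conditional mean at most $e^a$ for $a\in[0,1]$. Taking $a=\omega_u/\lambda$ and using Markov's inequality bounds the failure probability by $e^{1/\lambda}\tau^{-b/(8\lambda)}$. A union bound gives (14).

*Step 2: the lowest prices.* Divide time into blocks of $\lceil e^{3\tau}\rceil$ days. By (3), with probability $1-o(1)$, every AMM quotes every price at least $n_1$ times in each of the first $J$ blocks. We show by induction on $j\le f$ that, from the end of block $j$ until day $T$,
$$\operatorname{sign}(\Pi_j)\,q_{ij}\ge b/2\qquad\text{for all }i.$$

Suppose this holds for all prices below $j$. These prices have negative Q-values and are dormant, since $q_{iJ}\ge0$. On later quotes of $j$, we thus have $s_u\ge1/N$ whenever $I_u=0$. After $n_1$ or more such quotes, (14) gives
$$\operatorname{sign}(\Pi_j)\,q_{ij}\ge b_j\Big(1-\frac1\tau-\frac b8\Big)-\frac{b_j}8-\frac1\tau\ge\frac b2.$$
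This completes the induction. After block $f$, we have $q_{if}\ge b/2$ for every $i$, so every price with Q-value at most $3b/8$ is dormant. This includes all prices below $f$.

*Step 3: some AMM becomes blank.* From any state, the average of the laws of the chain over $\lceil2e^{4\tau}\rceil$ days is nearly stationary. By Lemma 2, some AMM is blank during such a period with probability at least $e^{-\tau}/(2J)$. There are on the order of $e^{3\tau}$ disjoint such periods between block $f$ and day $T$. So, with probability $1-o(1)$, there is a first day $d_1<T$ after block $f$ on which some AMM is blank. Label it AMM$_1$.

*Step 4: high prices do not recover.* For each $j\ge k$, call the first $n_1$ quotes of $j$ by AMM$_2$ from day $d_1$ onward *early*. There are at most $Jn_1$ early quotes. With probability $1-o(1)$, none coincides with a dormant quote by AMM$_1$.

Suppose there is a first day $d_2\in(d_1,T]$ on which $q_{1j}>3b/8$ for some $j\ge k$. Between $d_1$ and $d_2$, all prices $j\ge k$ of AMM$_1$ are dormant. So AMM$_2$ receives a nonzero payoff at such a price only when a rival's quote is dormant. By (14), after its early quotes that price has Q-value at most $1/\tau+b/8$, and is dormant.

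If AMM$_1$ receives a nonzero payoff at a price $j\ge k$ in this period, AMM$_2$ must also have quoted at least $k$. That quote was not early, so it was dormant. By (14), $q_{1j}\le\ell/\tau+b/8$ on day $d_2$, a contradiction.

On day $T$, therefore, with probability $1-o(1)$, AMM$_1$ quotes below $k$ and nobody quotes below $f$. □

Consider grids with $\zeta\ge\Delta/4$. Proposition 2 gives competitive prices for $\theta\le c\Delta^2/16$. For $\theta=M\Delta^2$, Proposition 1 puts joint profit within $C(1/M+M^2\Delta^3)$ of the monopoly profit. On fine grids, a change in $\theta$ by a bounded factor thus moves the market from competition to near-monopoly. Part (b) shows that no such change occurs without asset risk.

## 8 The Loss-free Pricing Result

For large $\theta$, the outcome that GJS prove without experimentation survives soft-max experimentation.

**Proposition 3.** *Suppose that the AMMs use the same parameters in the market of Section 2. For every grid, there is a $\bar\theta$ such that, for fixed $\theta>\bar\theta$ and $\lambda\to0$, all asks are at least $v_H$ with probability $1-o(1)$ under every stationary distribution.*

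*Proof.* Every price below $v_H$ makes a loss with positive probability. We can therefore choose $\kappa$ such that $g_j(\kappa)\le-2N$ for all such prices. Let $u=\kappa^{-1}\log(3/2)$, and assume $\theta\ge2\kappa$. Let $P_j$ be the stationary probability that the best ask is at most $\alpha_j$, with $P_0=0$.

Consider (5) for a price with $\alpha_j<v_H$. The term in parentheses is always at least $-1$. It is at least 1 if $q_{ij}\ge-u$ and no rival quotes below $j$. The weight $x_{ij}e^{-\kappa q_{ij}/\lambda}$ lies between $x_{ij}e^{-\kappa/\lambda}$ and 1, and it is at most $e^{-\tau u/2}$ when $q_{ij}<-u$. Hence
$$\Pr(i\text{ quotes }j,\ q_{ij}\ge-u,\text{ no rival quotes less})\le e^{\kappa/\lambda}\big(P_{j-1}+e^{-\tau u/2}\big).$$
Also, AMM$_i$ quotes $j$ while $q_{ij}<-u$ with probability at most $e^{-\tau u}$. Summing over $i$,
$$P_j\le2Ne^{\kappa/\lambda}\big(P_{j-1}+e^{-\tau u/2}\big).$$
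By induction, $P_j\le(4Ne^{\kappa/\lambda})^Je^{-\tau u/2}$. This tends to zero if $\theta>2J\kappa/u$. □

When the monopoly ask lies below $v_H$, as in the elastic calibration of GJS, Propositions 1–3 describe three distinct outcomes of one algorithm in one market.

## 9 Choosing an Algorithm

### 9.1 Playing Against Fixed or Rarely Revised Quotes

GJS question the relevance of greedy Q-learning because a fixed quote beats it. In the monopoly range, this objection does not apply to the soft-max learner.

**Proposition 4.** *For every $\gamma>0$, there is an $\epsilon_0>0$ such that the following holds when $\epsilon\le\epsilon_0$ and $\lambda$ is small enough given $\theta$ and the grid. Let $N-1$ firms use the algorithm of Section 4 with the same parameters. Let the remaining firm choose its ask from the grid by any rule based on past events. Almost surely, if that firm changes its ask on a vanishing fraction of days, the limit superior of its average profit is at most $\gamma$.*

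*Proof.* First suppose that the firm always quotes price $h$, and consider a stationary distribution. If $\Pi_h\le\gamma$, there is nothing to prove. Otherwise, let $m$ maximize $\Pi_j$ over $j<h$. For small $\epsilon_0$, we have $\Pi_m\ge\gamma/2$, and total profit is at most $\Pi_m+C\Delta$. It suffices to show that the learners jointly earn nearly $\Pi_m$.

Suppose there are at least two learners. Lemmas 1 and 2 hold as written when $s_{ij}$ takes the fixed quote into account. The construction in Section 6 is unaffected, because $k<m<h$. The learners therefore jointly earn at least $\Pi_m-C_\gamma\epsilon-o(1)$, where the constant now also depends on $\gamma$.

With one learner, $s_{1m}=1$. Take $\kappa=\theta$ in (5), and weight states by $1/(r_1Z_1)$ to obtain $\nu$. By (4),
$$E_\nu\big[e^{\theta(q_{1m}-\Pi_m+\theta)}\big]\ge1.$$
The integrand is bounded, and it is at most $e^{-\theta^2}$ when $q_{1m}<\Pi_m-2\theta$. So $\nu(q_{1m}\ge\Pi_m-2\theta)$ is bounded away from zero as $\lambda\to0$. On that event, $1/Z_1\le e^{-\tau(\Pi_m-2\theta)}$. Hence $r_1=O(e^{-\tau(\Pi_m-2\theta)})$, and Lemma 1 gives the learner at least $\Pi_m-2\theta-o(1)$.

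Now consider a general rule. For a continuous function of the state, sum its daily changes over the days on which the firm quotes $h$. The sum telescopes, up to a bounded term for each change of quote. The martingale argument of Section 4 then applies to every limit point of the joint empirical distribution of the state and the firm's quote. Conditional on $h$, the state is stationary for the chain with the quote fixed at $h$. The bound above holds for each $h$, and so for their average. □

Take $\gamma$ below half of each firm's monopoly share. For small $\epsilon$ and $\lambda$, Propositions 1 and 4 show that universal adoption of the soft-max learner is a strict equilibrium when the alternatives are fixed or rarely revised quotes. Prices in this equilibrium are close to monopoly prices.

### 9.2 Different Parameters

High profits do not require identical algorithms.

**Proposition 5.** *Fix $\sigma\in(0,1]$ and $\Lambda\ge1$. Let AMM$_i$ use $\tau_i=\sigma_i\tau$ and $\lambda_i=\theta_i/\tau_i$, with fixed $\sigma_i\in[\sigma,1]$ and $\theta_i\in[\theta/\Lambda,\theta]$. As $\tau\to\infty$ with the grid fixed, every stationary distribution satisfies*
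$$E[\pi_i]\ge\frac{\sigma}{\sigma_i}\frac{\Pi^M}{N}-C\epsilon-o(1),$$
*where $C$ may also depend on $\sigma$ and $\Lambda$.*

*Proof.* Define scores by $y_{ij}=\tau_iq_{ij}$. The bounds (3) still hold. Identity (5), Lemmas 1–3 and inequality (13) hold with each AMM's own parameters in its updates, since their proofs never equate the parameters of two AMMs.

In Section 6, require $K\ge32/(\sigma^2\Pi_m)$, define $A$ using $q_{im}\ge-\sigma\eta/8$, and set
$$T=\lceil e^{\sigma\eta\tau/4}\rceil,\qquad T^*=\lfloor e^{\sigma\tau(\Pi_m/N-6\theta)}\rfloor.$$
The exponent in Step 2 is still at least $4\tau$. Rule (a) costs $O(Te^{-\sigma\eta\tau/2})=o(1)$. Each AMM becomes ready within $O(\tau\log\tau\;e^{\sigma\eta\tau/8})=o(T)$ days in expectation. Both horizons satisfy the requirement of Lemma 3. Finally, $1/\lambda_i\le\Lambda\tau/\theta$, so $H\le C\epsilon\tau+o(\tau)$.

Step 7 now gives $\log(1/r)\ge\tau(\sigma\Pi^M/N-C\epsilon-o(1))$. Lemma 1, with $\tau_i$ in place of $\tau$, gives the result. □

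With a common temperature, the monopoly result therefore holds for learning rates that differ by any bounded factor. With different temperatures, the guarantee weakens in proportion to their ratio.

## 10 Discussion and Conclusions

Basic Q-learning with soft-max exploration can be competitive, loss-free, or collusive in the sense of maximizing joint profit. In the slow-learning limit, the outcome depends on how $\lambda\tau$ compares with the tick size. GJS show that losses drive a learner away from profitable quotes. We find that losses also destabilize the competitive outcome, and that the market can then spend almost all of its time near the monopoly price.

One implication concerns tick size. Fix a small $\theta$. If the tick is a large multiple of $\sqrt\theta$ and $a^C$ lies well inside a tick, the markup is of order $\sqrt\theta$. If the tick is reduced to $\theta$, joint profit comes within order $\theta$ of the monopoly profit. A smaller tick can thus raise the long-run spread sharply. This contrasts with Cartea et al. (2022), where large ticks obstruct competition in a deterministic approximation of learning.

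The results have limits. They are asymptotic, and the relevant waiting times are exponential in $\tau$, so they do not predict a simulation of a given length. They locate the transition only up to constants. They do not determine the outcome for $\theta$ between order $\sqrt\Delta$ and $\bar\theta$, and Proposition 2 excludes grids that contain $a^C$. Finally, Proposition 4 does not cover rivals that keep revising their quotes. In particular, it does not settle the contest between soft-max learning and the counterfactual updating of GJS.
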